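# Optimal Regret of Regularized Online Allocation up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online allocation of i.i.d. requests under hard budgets and a concave, non-separable regularizer. For a known, locally regular request distribution, we determine the optimal regret up to an additive constant, uniformly over all Lipschitz concave regularizers. No non-degeneracy is assumed. The regret is a weighted log-volume of one convex body: the set of total consumptions that the regularizer and the budgets accept at unit cost. A form of adaptive re-solving attains it, and is therefore within a constant of the optimal dynamic program. The formula characterizes the instances with bounded regret. It also reveals regimes with no polyhedral counterpart, including fractional coefficients of $\log T$ and regret of order $\log\log T$. For an unknown distribution, the same algorithm pays an additional explicit multiple of $\log T$, which we show to be locally unimprovable under a differentiability condition.

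## 1 Introduction

In online allocation, requests arrive one at a time and must be served irrevocably from limited resources. Goals such as fairness and load balancing depend on total consumption, and are modeled by adding a concave regularizer to the cumulative reward. Balseiro, Lu and Mirrokni (2021) obtained $O(\sqrt T)$ regret for this problem. Ma, Cao, Tsang and Xia (2022) obtained $O(\log T)$ by re-solving, under second-order growth of the dual and a non-degeneracy condition. That condition requires strict complementarity and smoothness of the regularizer in every non-binding coordinate. They asked whether it can be removed.

There is a more basic question behind theirs. Their lower bound is proved for an instance with no regularizer, and their non-degeneracy condition excludes the ties that a max-min regularizer is meant to create among resources with slack budgets. So neither bound says *how much regret a given regularizer causes*. Which feature of the regularizer matters, and does re-solving pay only what is necessary?

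We answer both questions. Let $\Phi(x)$ be the loss, net of the optimal prices, from ending with total consumption at displacement $x$ from the fluid optimum. Define the *target set*
$$K_T=\{x:\ \Phi(x)\le1,\ |x|\le\sqrt T\}.$$
Choose units in which the Hessian of the expected conjugate reward is the identity, and let $\Gamma$ be the covariance of one request's consumption. Then the optimal regret with a known distribution is
$$\tfrac12\operatorname{tr}\big[\Gamma\log\big(T\operatorname{Cov}(K_T)^{-1}\big)\big]+O(1).\tag{1.1}$$
Uncontrolled consumption fluctuates on the scale $\sqrt T$. Formula (1.1) says that confining it to width $w_i$ along the $i$-th principal axis of $K_T$ costs $\Gamma_{ii}\log(\sqrt T/w_i)$, and that all other costs are bounded.

### 1.1 Contributions

*A regret formula for every regularizer.* Theorem 1 proves (1.1) with a uniform error. The regularizer may be nonsmooth and non-polyhedral, the budgets may be degenerate, and both may depend on $T$.

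*Optimality of re-solving.* Re-solving attains (1.1) once past consumption is passed to the regularizer as well as to the budgets. A general regularizer has no stable active set. We instead compare re-solving with a simple reference process by a change of measure, and restart the comparison whenever it fails.

*The price of learning.* With an unknown distribution, re-solving pays at most $(\mathcal L+o(1))\log T$ more, for an explicit $\mathcal L$ (Theorems 2 and 3). Its total regret is at most $(\operatorname{tr}\Gamma+o(1))\log T$. This answers the non-degeneracy question of Ma et al. for locally regular distributions.

### 1.2 Related Work

#### 1.2.1 Online Linear Allocation

Logarithmic regret with continuous rewards goes back to Lueker (1998). Under non-degeneracy, Li and Ye (2022) proved $O(\log T\log\log T)$ with an unknown distribution, Bray (2025) proved $\Theta(\log T)$, and Lyu (2026) reached this order with a first-order method. Jiang, Ma and Zhang (2025), Chen and Wang (2025) and Zhang (2026) study regret orders under degeneracy, including distributions less regular than ours. Wang and Wang (2022) showed that re-solving is within $O(1)$ of the optimal policy in non-degenerate dynamic pricing. This is the closest precedent for our additive guarantee. None of these models has a regularizer.

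#### 1.2.2 Online Convex Allocation

Agrawal and Devanur (2015) treat concave objectives of the average consumption. Our model is that of Balseiro et al. (2021) and Ma et al. (2022). Balseiro and Xia (2022) obtain bounded regret for Hölder-mean welfare with finitely many request types, and stress the difference between smooth and egalitarian welfare. Yang, Kumar and Kroer (2026) study generalized-mean welfare from samples.

In continuous time, the counterpart of logarithmic regret is the $\varepsilon\log(1/\varepsilon)$ vanishing-viscosity rate (Chaintron and Daudin, 2025). For isotropic noise, the classical Cole–Hopf formula suggests that a log-volume should appear. Our lower bounds use martingale duality, in the spirit of Brown, Smith and Sun (2010), and the van Trees argument (Gill and Levit, 1995), which Li and Ye also use.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm. For a convex body $K$, $\operatorname{Cov}(K)$ is the covariance of the uniform law on $K$. The vector $x_I$ equals $x$ on the index set $I$ and is zero elsewhere. At time $t$, exactly $t$ requests have been served and **$n=T-t$ always denotes the number remaining**. Conditional expectation at time $t$ is $\mathbb E_t$.

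## 2 Regularized Online Allocation Problem

Requests $(f_t,b_t)$ are i.i.d. with law $\mathcal P$. With $S_t=\sum_{j\le t}b_jx_j\in\mathbb R^m$, the offline problem is
$$\max_{x_t\in\mathcal X}\ \sum_{t=1}^Tf_t(x_t)+T\,r(S_T/T)\qquad\text{s.t. } S_T\le dT.\tag{2.1}$$
Let $R^*$ be its expected value. An online algorithm $A$, possibly randomized, chooses $x_t$ after seeing the first $t$ requests and keeps $S_t\le dT$ at all times. Its expected objective is $R(A)$, and $\operatorname{Regret}(A)=R^*-R(A)$. We write $\operatorname{Regret}^*_T$ for the infimum over algorithms that may know $\mathcal P$.

### 2.1 The dual problem

Let
$$\varphi_t(\nu)=\max_{x\in\mathcal X}\{f_t(x)-\nu\cdot b_tx\},\qquad F=\mathbb E\varphi_t.$$
Fix a measurable maximizer $\tilde x_t(\nu)$ and put $c_t(\nu)=b_t\tilde x_t(\nu)$, so that $-c_t(\nu)\in\partial\varphi_t(\nu)$. We merge the regularizer and the budgets into one convex function: $\psi(a)=-r(a)$ if $a\le d$, and $\psi(a)=+\infty$ otherwise. With $\psi^*$ its convex conjugate, the fluid dual is
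$$\min_\nu\ D(\nu):=F(\nu)+\psi^*(\nu).\tag{2.2}$$

### 2.2 Assumptions

**Assumption 1 (Boundedness).** The set $\mathcal X$ is compact and contains $0$. Each $f_t$ is continuous, with $|f_t|\le\bar f$ and $|b_tx|\le B$ on $\mathcal X$. The regularizer $r:\mathbb R^m\to\mathbb R$ is concave and $G$-Lipschitz, and $d_i\ge\underline d>0$ for all $i$.

**Assumption 2 (Local regularity of the requests).** Problem (2.2) has a minimizer $\nu^*$. On a ball of radius $\rho$ around it, $F$ has an $\alpha$-Hölder Hessian for some $\alpha\in(0,1]$. Both $H=\nabla^2F(\nu^*)$ and $\Sigma=\operatorname{Cov}c_t(\nu^*)$ are positive definite.

For example, consider accept/reject requests with value $v$ and consumption $b$. Assumption 2 holds if $\mathbb E\,bb^\top\succ0$ and the density of $v$ given $b$ is uniformly Hölder, and bounded above and away from zero, near $b\cdot\nu^*$. We ask for more smoothness of $F$ than Ma et al., but only near one price. We ask for no complementarity and no smoothness of $r$.

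Constants $c,C>0$ depend only on $m,\bar f,B,G,\underline d,\rho,\alpha$, the Hölder constant, and bounds on $|\nu^*|$ and on the spectra of $H$ and $\Sigma$.

**Units.** Unless stated otherwise, consumptions are multiplied by $H^{-1/2}$ and prices by $H^{1/2}$. The Hessian becomes the identity and the covariance becomes $\Gamma=H^{-1/2}\Sigma H^{-1/2}$. Budget inequalities always refer to the original coordinates.

### 2.3 The target set

Put $a^*=\mathbb Ec_t(\nu^*)$. Optimality gives $\nu^*\in\partial\psi(a^*)$. Define $X_t=S_t-ta^*$ and
$$\Phi(x)=T\big[\psi(a^*+x/T)-\psi(a^*)\big]-\nu^*\cdot x.$$
This function is convex and nonnegative, vanishes at $0$, and is $C$-Lipschitz on its domain. Since $\psi(a^*)+\psi^*(\nu^*)=\nu^*\cdot a^*$, the objective of any feasible action sequence equals
$$\sum_t\varphi_t(\nu^*)+T\psi^*(\nu^*)-\sum_t\big[\varphi_t(\nu^*)-f_t(x_t)+\nu^*\cdot b_tx_t\big]-\Phi(X_T).\tag{2.3}$$
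For an online algorithm, let $\ell_t\in[0,C]$ be the $\mathbb E_t$-expectation of the bracket for request $t+1$. Then
$$\operatorname{Loss}(A):=TD(\nu^*)-R(A)=\mathbb E\Big[\sum_{t=0}^{T-1}\ell_t+\Phi(X_T)\Big].\tag{2.4}$$

With $K_T=\{x:\Phi(x)\le1,\ |x|\le\sqrt T\}$, define
$$\mathcal C(K,n)=\tfrac12\operatorname{tr}\big[\Gamma\log(n\operatorname{Cov}(K)^{-1})\big],\qquad\mathcal C_T=\mathcal C(K_T,T).$$

**Lemma 1.** *Let $K$ be a convex body with barycenter $z$. Use an orthonormal basis in which $\operatorname{Cov}(K)=m\operatorname{diag}(w_i^2)$, and put $\mathcal B=\prod_i[-w_i,w_i]$. Then*
$$z+\mathcal B\subseteq K\subseteq z+C\mathcal B,\qquad\mathcal C(K,n)=\sum_i\Gamma_{ii}\log(\sqrt n/w_i)+O(1).$$
*If $K'$ contains a translate of $K/\lambda$ with $\lambda\ge1$, then $\mathcal C(K',n)\le\mathcal C(K,n)+C(1+\log\lambda)$. If $K$ lies in the centered ball of radius $\sqrt n$, then $\mathcal C(K,n)\ge0$.*

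Reducing consumption preserves feasibility, so $K_T$ contains a ball of radius $c$. Hence its widths satisfy $c\le w_i\le\sqrt T$, and
$$0\le\mathcal C_T\le\tfrac12\operatorname{tr}\Gamma\,\log T+C.\tag{2.5}$$

## 3 Dual Convergence

We shrink $\rho$ as needed. For $|p|\le\rho$, let
$$\Lambda(p)=F(\nu^*+p)-F(\nu^*)+a^*\cdot p,\qquad\Gamma(p)=\operatorname{Cov}c_t(\nu^*+p).$$
By applying a smooth cutoff to $\Lambda(p)-|p|^2/2$, we extend $\Lambda$ to $\mathbb R^m$ so that
$$\|\nabla^2\Lambda(p)-\mathrm{Id}\|\le\min\{\tfrac12,\ C|p|^\alpha\}.\tag{3.1}$$

Write $X_{t+1}-X_t=-g_t+\xi_{t+1}$, where $g_t$ is known at time $t$ and $\mathbb E_t\xi_{t+1}=0$. If request $t+1$ is served by $\tilde x_{t+1}(\nu^*+q)$ with $|q|\le\rho$, then
$$g_t=\nabla\Lambda(q),\qquad\ell_t=\Lambda^*(g_t),\qquad\mathbb E_t\xi_{t+1}\xi_{t+1}^\top=\Gamma(q).\tag{3.2}$$

**Lemma 2.** *Let $\nu=\nu^*+q$ with $|q|\le\rho$, and let $0<\delta\le\rho$.*

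1. *The oscillation $\sup\{|g+c_t(\nu)|:g\in\partial\varphi_t(\nu'),\ |\nu'-\nu|\le\delta\}$ has mean at most $C\delta$. In particular, $\|\Gamma(q)-\Gamma\|\le C|q|$.*
2. *Every decision rule $x$ satisfies $\mathbb E|b_tx-c_t(\nu)|\le C\big(\mathbb E[\varphi_t(\nu)-f_t(x)+\nu\cdot b_tx]\big)^{1/2}$.*

### 3.1 The re-solved fluid problem

The fluid loss from state $x$ with $n$ requests remaining is
$$V_n(x)=\min_y\big\{\Phi(y)+n\Lambda^*((x-y)/n)\big\}.$$
Its minimizer $y$, which we call the *plan*, and its price $p=\mathsf p_n(x)$ are characterized by
$$x=y+n\nabla\Lambda(p),\qquad p\in\partial\Phi(y).\tag{3.3}$$
We have $V_n(0)=0$ and $\mathsf p_n(0)=0$. By (3.1) and monotonicity of $\partial\Phi$, the map $\mathsf p_n$ is $(2/n)$-Lipschitz. Also by (3.1),
$$V_n(x)\ge n\Lambda^*(\nabla\Lambda(p))\ge n|p|^2/4,\qquad V_n(x+v)\le V_n(x)+p\cdot v+|v|^2/n.\tag{3.4}$$

Put $p_t=\mathsf p_n(X_t)$. It minimizes $n\Lambda(p)+\Phi^*(p)-p\cdot X_t$. For $|p|\le\rho$ and $\nu=\nu^*+p$, this function differs by a constant from
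$$nF(\nu)+T\psi^*(\nu)-\nu\cdot S_t.\tag{3.5}$$
So $\nu^*+p_t$ is the unique minimizer of (3.5) whenever $|p_t|<\rho$.

### 3.2 Convergence result

Let $\hat F_t=t^{-1}\sum_{j\le t}\varphi_j$ and $W_t=t^{-1}\sum_{j\le t}(c_j(\nu^*)-a^*)$. Put $\hat\Lambda_t(p)=\hat F_t(\nu^*+p)-\hat F_t(\nu^*)+a^*\cdot p$.

**Lemma 3.** *For $u\ge\log(t+1)$, the following event $\mathcal G_t(u)$ has probability at least $1-e^{-2u}$: $|W_t|\le C\sqrt{u/t}$, and*
$$|g-\nabla\Lambda(p)+W_t|\le C\big(\sqrt{|p|u/t}+u/t\big)\quad\text{for all }|p|\le\rho,\ g\in\partial\hat\Lambda_t(p).$$

**Proposition 1 (Dual convergence).** *Suppose $\mathcal G_t(u)$ holds, $u/t\le c$ and $|p_t|\le\rho/2$. Then (3.5) with $\hat F_t$ in place of $F$ has a minimizer, and every minimizer $\nu^*+q$ satisfies*
$$|q-p_t|\le C\sqrt{u/t},\qquad|q-\mathsf p_n(X_t+nW_t)|\le C\big(\sqrt{|q|u/t}+u/t\big).$$

## 4 Algorithm Framework

**Algorithm 1 (Re-solving budgets and regularizer).** The *informed* version uses $F_t=F$, and the *learning* version uses $F_t=\hat F_t$. For $t=0,\dots,T-1$:

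1. Choose $\nu_t\in\arg\min_\nu\{nF_t(\nu)+T\psi^*(\nu)-\nu\cdot S_t\}$. If this is undefined, take $\nu_t=0$.
2. Observe request $t+1$. Take $x_{t+1}=\tilde x_{t+1}(\nu_t)$ if the budgets allow it, and $x_{t+1}=0$ otherwise.

For $r=0$, this is the usual re-solving rule with average remaining budget $(dT-S_t)/n$. For general $r$, it differs from the rule of Ma et al., in which past consumption enters only through the remaining budget. We write $q_t=\nu_t-\nu^*$.

## 5 Regret Analysis

**Theorem 1 (Regret formula).** *Under Assumptions 1 and 2, for every $T\ge1$, the informed version $A$ of Algorithm 1 satisfies*
$$\mathcal C_T-C\ \le\ \operatorname{Regret}^*_T\ \le\ \operatorname{Regret}(A)\ \le\ \mathcal C_T+C.$$

All these quantities are bounded for bounded $T$, so we assume that $T$ is large. The next lemma lets us replace regret by the loss (2.4).

**Lemma 4.** $0\le TD(\nu^*)-R^*\le C$.

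### 5.1 Regret upper bound

Let $\bar n$ be a sufficiently large integer constant. Let $\tau$ be the first time $t$ at which
$$n\le\bar n,\qquad\text{or}\quad|p_t|>n^{-1/4},\qquad\text{or}\quad|X_t|>T^{4/5},$$
or, for the learning version, $t\ge1$ and $\mathcal G_t(\log(T+1))$ fails. Define the one-step excess over the fluid loss,
$$\Delta_t=\ell_t+\mathbb E_tV_{n-1}(X_{t+1})-V_n(X_t).$$

**Lemma 5.** *Both versions of Algorithm 1 have the following properties.*

1. *No action is blocked by the budgets at times $t<\tau$, and $|p_t|\le2n^{-1/4}$ for $t\le\tau$.*
2. $\operatorname{Loss}(A)\le\mathbb E\sum_{t<\tau}\Delta_t+C$.
3. *For $t\ge1$, $\mathbb E[(n|p_t|^2+|X_t|^2/t)\mathbf 1_{t<\tau}]\le C\log^2T$.*

Let $y_t$ be the plan at time $t$. The target set seen from that time, and its cost, are
$$K^{(t)}=\{v:\Phi(y_t+v)-\Phi(y_t)-p_t\cdot v\le1,\ |v|\le\sqrt n\},\qquad\Theta_t=\mathcal C(K^{(t)},n)\ge0.$$
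Thus $\Theta_0=\mathcal C_T$. The danger is that the plan stays near the boundary of the target, so that re-solving keeps paying to control directions in which the target is wide. The next proposition shows that this cannot persist.

**Proposition 2.** *Let $N\le T$, and suppose $|q_t-p_t|\le N^{-1/2}$ whenever $T-N\le t<\tau$. Given the history at a time $t_0$ with $T-N\le t_0<\tau$, there is a stopping time $\sigma\in(t_0,\tau]$ such that*
$$\mathbb E_{t_0}\Big[\sum_{t_0\le t<\sigma}\Delta_t+\Theta_\sigma\Big]\le\Theta_{t_0}+C,\qquad\mathbb P_{t_0}(\sigma=\tau)\ge c.$$

Apply the proposition at $T-N$, and again at $\sigma$ whenever $\sigma<\tau$. The expected number of applications is at most $1/c$, and the $\Theta$ terms telescope. Therefore
$$\mathbb E\sum_{T-N\le t<\tau}\Delta_t\le\mathbb E[\Theta_{T-N}\mathbf 1_{T-N<\tau}]+C.\tag{5.1}$$
The informed version has $q_t=p_t$ before $\tau$. Taking $N=T$ and using Lemmas 4 and 5 proves the upper bound of Theorem 1.

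### 5.2 Lower bound

**Proposition 3.** *For every online algorithm and every integer $0\le t_0\le T/2$,*
$$\mathbb E\Big[\sum_{t\ge t_0}\ell_t+\Phi(X_T)\Big]\ge\mathcal C_T-C-\mathbb E|X_{t_0}|/\sqrt T.$$

Taking $t_0=0$ and using (2.4) and Lemma 4 completes the proof of Theorem 1.

## 6 The Price of Learning

In this section $r$ and $d$ are fixed. To first order, the optimal price responds to an error $w$ in mean consumption through the proximal map
$$\mathsf M(w)=\arg\min_p\big\{\tfrac12|p-w|^2+\psi^*(\nu^*+p)-a^*\cdot p\big\}.$$
It is $1$-Lipschitz and vanishes at $0$. With $Z\sim N(0,\Gamma)$, define
$$\mathcal L=\limsup_{s\downarrow0}\frac{\mathbb E|\mathsf M(sZ)|^2}{2s^2}\ \le\ \tfrac12\operatorname{tr}\Gamma.$$
If $\mathsf M$ has a derivative $\mathsf J$ at $0$, then $\mathcal L=\frac12\operatorname{tr}(\mathsf J\Gamma\mathsf J^\top)$.

**Theorem 2 (Unknown distribution).** *Under Assumptions 1 and 2, the learning version of Algorithm 1 satisfies*
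$$\operatorname{Regret}(A)\le\mathcal C_T+(\mathcal L+o(1))\log T\le\big(\operatorname{tr}(H^{-1}\Sigma)+o(1)\big)\log T.$$

An algorithm can be tuned to a single distribution, so a lower bound on learning must involve nearby distributions. Call a bounded, centered, $\mathbb R^m$-valued function $s$ of the request a *regular score* if $\nu\mapsto\mathbb E[s\,\varphi_t(\nu)]$ has an $\alpha$-Hölder Hessian near $\nu^*$.

**Theorem 3 (Lower bound for learning).** *Under Assumptions 1 and 2, suppose that $\mathsf M$ is differentiable at $0$ and that $c_t(\nu^*)-a^*$ is an $L^2$ limit of regular scores. For every $\epsilon>0$, there is a family $\{\mathcal P_\theta\}$ satisfying the assumptions uniformly, with $|d\mathcal P_\theta/d\mathcal P-1|\le\epsilon$, such that for all large $T$ and every algorithm $A$,*
$$\sup_\theta\big\{\operatorname{Regret}(A\mid\mathcal P_\theta)-\mathcal C_T(\mathcal P_\theta)\big\}\ge(\mathcal L-\epsilon)\log T.$$

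The score condition holds in the accept/reject example: center $b\,k(v-b\cdot\nu^*)$, where $k$ is a smoothed step function.

## 7 Applications

We return to the original units. By Lemma 1, $K_T$ may be replaced by any body that agrees with it up to translations and constant dilations. The same lemma gives $\operatorname{vol}K_T\asymp\prod_iw_i$, which yields the following characterization.

**Corollary 1.** *With $v_T=\log(T^{m/2}/\operatorname{vol}K_T)$,*
$$\lambda_{\min}(\Gamma)\,v_T-C\le\operatorname{Regret}^*_T\le\lambda_{\max}(\Gamma)\,v_T+C.$$
*In particular, bounded regret is possible if and only if $\inf_TT^{-m/2}\operatorname{vol}K_T>0$.*

For a subspace $\mathcal E$ of prices with basis matrix $E$, put $\operatorname{tr}_{\mathcal E}=\operatorname{tr}[(E^\top HE)^{-1}E^\top\Sigma E]$. Let $\Pi_{\mathcal E}$ be the orthogonal projection onto $\mathcal E$. If $K_T$ is comparable to $\{|\Pi_{\mathcal E}x|\le w,\ |x|\le\sqrt T\}$ with $w\le\sqrt T$, Theorem 1 reads
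$$\operatorname{Regret}^*_T=\operatorname{tr}_{\mathcal E}\,\log(\sqrt T/w)+O(1).\tag{7.1}$$
In Sections 7.2 and 7.3 the instance is fixed, and $O(1)$ may depend on it.

### 7.1 Smooth regularizers and online linear programming

Let $r$ have a Lipschitz gradient, and let $\lambda^*=\nu^*+\nabla r(a^*)$ be the budget multipliers. On its domain, $\Phi(x)=\sum_i\lambda_i^*|x_i|+O(|x|^2/T)$. So $K_T$ is comparable to a box with sides $((\lambda_i^*)^2+1/T)^{-1/2}$, and
$$\operatorname{Regret}_T^*=\tfrac12\operatorname{tr}\big[\Gamma\log\big(\mathrm{Id}+TH^{1/2}\operatorname{diag}(\lambda^*)^2H^{1/2}\big)\big]+O(1).$$
This holds uniformly as multipliers approach zero. If all budgets are slack, the informed regret is bounded. For $C^2$ regularizers in that case, $\mathcal L>0$ exactly when $\nabla^2r(a^*)\ne0$.

### 7.2 Max-min fairness and load balancing

Let $r$ be polyhedral. Let $\mathcal E$ be the direction space of the smallest face of $\partial\psi(a^*)$ containing $\nu^*$. Then $\Phi(x)\ge c|\Pi_{\mathcal E}x|$. Within distance $cT$ of the origin, $\Phi$ vanishes on the normal cone of $\partial\psi(a^*)$ at $\nu^*$, and that cone spans $\mathcal E^\perp$. Since $K_T$ also contains a ball of constant radius, (7.1) gives
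$$\operatorname{Regret}^*_T=\tfrac12\operatorname{tr}_{\mathcal E}\log T+O(1).$$
For $r(a)=\kappa\min_ia_i/d_i$ or $r(a)=-\kappa\max_ia_i/d_i$ with slack budgets,
$$\mathcal E=\{p:\ d\cdot p=0,\ p_i=0\text{ whenever }\nu_i^*=0\}.$$
A tied resource with zero price thus contributes nothing to the logarithmic term.

### 7.3 Non-polyhedral regularizers

Let the budgets be slack and $r(a)=-\kappa|a-a^\circ|$. Then
$$\operatorname{Regret}^*_T=O(1)+\begin{cases}\frac12\operatorname{tr}(H^{-1}\Sigma)\log T,&a^*=a^\circ,\ |\nu^*|<\kappa,\\[2pt]\frac14\operatorname{tr}_{(\nu^*)^\perp}\log T,&a^*=a^\circ,\ |\nu^*|=\kappa,\\[2pt]0,&a^*\ne a^\circ.\end{cases}$$
In the first case $K_T$ is bounded, and in the last $r$ is smooth near $a^*$. In the middle case $\Phi(x)=\kappa|x|-\nu^*\cdot x$, so $K_T$ is a paraboloid of length $\asymp\sqrt T$ and radius $\asymp T^{1/4}$.

Finally, take one slack resource, $\nu^*=0$, and $r(a)=-h(|a-a^*|)$ near $a^*$, where $h$ is convex and increasing with $h(0)=0$. The length of $K_T$ is of order $\min\{\sqrt T,\,Th^{-1}(1/T)\}$. This gives the following optimal regrets.

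- For $h(u)=u^k$ with $1\le k\le2$, the regret is $\frac\Sigma H\big(\frac1k-\frac12\big)\log T+O(1)$.
- For $h(u)=u^2\log(1/u)$, it is $\frac\Sigma{2H}\log\log T+O(1)$.
- If $h$ linearly interpolates $u^2$ at the points $2^{-j!}$, then $\operatorname{Regret}^*_T/\log T$ has lower limit $0$ and upper limit $\Sigma/(2H)$.

The last example shows that the optimal regret need not have a leading constant at all.

## 8 Discussion

With a known, locally regular distribution, the regularizer and budgets affect the optimal regret only through the target set, up to a constant. Two limitations remain. Our additive constant is not shown to be polynomial in $m$. For unknown distributions, the precision is $o(\log T)$, and the lower bound requires differentiability of $\mathsf M$ at $0$. We do not know whether $\mathcal L$ is the best learning coefficient without that condition.

# Supplement

## 9 Proofs of Main Results

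### 9.1 Proof of Lemma 1

Let $E_K=\{x:x^\top\operatorname{Cov}(K)^{-1}x\le1\}$. Kannan, Lovász and Simonovits (1995, Theorem 4.1) show that
$$z+\sqrt{(m+2)/m}\,E_K\subseteq K\subseteq z+\sqrt{m(m+2)}\,E_K.$$
Since $\mathcal B\subseteq E_K\subseteq\sqrt m\,\mathcal B$, the inclusions follow. The formula for $\mathcal C$ is the trace written in the eigenbasis.

If $K'$ contains a translate of $K/\lambda$, central symmetry of the ellipsoids gives $E_K\subseteq(m+1)\lambda E_{K'}$. Hence $\operatorname{Cov}(K)\preceq(m+1)^2\lambda^2\operatorname{Cov}(K')$, and the comparison follows from operator monotonicity of the logarithm. For the last claim, $\operatorname{Cov}(K)\preceq n\,\mathrm{Id}$. ∎

### 9.2 Proof of Lemma 2

The function $\beta(u)=\varphi_t(\nu+u)-\varphi_t(\nu)+c_t(\nu)\cdot u$ is convex and nonnegative, and $\mathbb E\beta(u)\le C|u|^2$ for small $u$. The ball of radius $2\delta$ lies in the convex hull of the $2m$ points $\pm2\sqrt m\,\delta e_i$. Therefore $\bar\beta=\max_{|u|\le2\delta}\beta(u)$ has mean at most $C\delta^2$. Every subgradient of $\beta$ on the ball of radius $\delta$ has norm at most $\bar\beta/\delta$. This proves part 1, since consumptions are bounded.

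For part 2, the inequality $\varphi_t(\nu+u)\ge f_t(x)-(\nu+u)\cdot b_tx$ gives
$$u\cdot(c_t(\nu)-b_tx)\le\big[\varphi_t(\nu)-f_t(x)+\nu\cdot b_tx\big]+\beta(u).$$
Maximize over $|u|=\delta$ and take expectations. If $g$ is the mean of the bracket, we get $\mathbb E|b_tx-c_t(\nu)|\le g/\delta+C\delta$. By boundedness this also holds for $\delta>\rho$. Now optimize over $\delta$. ∎

### 9.3 Proof of Lemma 3 and Proposition 1

Take a $(\rho/t)$-net of the $\rho$-ball with at most $(3t)^m$ points. At a net point $p'$, Lemma 2 shows that $c_j(\nu^*+p')-c_j(\nu^*)$ has second moment at most $C|p'|$. Its mean is $-\nabla\Lambda(p')$. The oscillation at radius $\rho/t$ has first and second moments at most $C/t$. All these variables are bounded.

By Bernstein's inequality and a union bound, with the required probability the following hold at every net point. The average of the first variable is within $C(\sqrt{|p'|u/t}+u/t)$ of its mean, and the average oscillation is at most $Cu/t$. Passing from $p$ to the nearest net point, and applying Hoeffding's inequality to $W_t$, proves Lemma 3.

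On $\mathcal G_t(u)$, the function $\hat\Lambda_t-\Lambda$ is $\eta$-Lipschitz on the $\rho$-ball, where $\eta=C\sqrt{u/t}$. Dividing the empirical objective by $n$, its value at $q$ in that ball exceeds its value at $p_t$ by at least $|q-p_t|^2/4-\eta|q-p_t|$. Since $4\eta<\rho/2$, convexity shows that minimizers exist and lie within $4\eta$ of $p_t$.

At a minimizer $q$, we have $X_t-ng\in\partial\Phi^*(q)$ for some $g\in\partial\hat\Lambda_t(q)$. Write $g=\nabla\Lambda(q)-W_t+e$. Then (3.3) gives $q=\mathsf p_n(X_t+nW_t-ne)$. So $|q-\mathsf p_n(X_t+nW_t)|\le2|e|$, and Lemma 3 bounds $e$. ∎

### 9.4 Proof of Lemma 4

Nonnegativity follows from (2.3). For the upper bound we construct offline actions. Let $u=\log(T+1)$, and let $\bar e$ be the vector whose original coordinates all equal $2mB$.

On $\mathcal G_T(u)$, every $g\in\partial\hat\Lambda_T(p)$ with $|p|\le\rho$ satisfies
$$(g-\bar e/T)\cdot p\ge|p|\big(|p|/4-|W_T|-Cu/T\big).$$
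Thus $\hat\Lambda_T(p)-\bar e\cdot p/T$ has a global minimizer with $|\hat p|\le C(|W_T|+u/T)$. Its optimality condition is
$$Ta^*-\bar e\in\sum_t\operatorname{conv}\{b_tx:\ x\text{ attains }\varphi_t(\nu^*+\hat p)\}.$$

The Shapley–Folkman lemma (Starr, 1969) states that a point in a sum of convex hulls of subsets of $\mathbb R^m$ can be represented with all but $m$ summands in the sets themselves. So there are maximizers $x_t$ with $|S_T-Ta^*+\bar e|\le2mB$ in the original units. These actions are feasible because $a^*\le d$. They have $|X_T|\le C$, and hence $\Phi(X_T)\le C$.

For these actions, the bracket in (2.3) equals
$$\varphi_t(\nu^*)-\varphi_t(\nu^*+\hat p)-\hat p\cdot b_tx_t\le\hat p\cdot(c_t(\nu^*)-b_tx_t).$$
The right sides sum to $\hat p\cdot(TW_T-X_T)$, whose expectation on $\mathcal G_T(u)$ is at most $C$ because $\mathbb E|W_T|^2\le C/T$. Outside that event, which has probability at most $T^{-2}$, the void actions lose at most $CT$. ∎

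### 9.5 Proof of Lemma 5

*Step 1: feasibility.* For $t<\tau$, (3.3) gives $S_t=Ta^*+y_t-n(a^*-\nabla\Lambda(p_t))$, where $Ta^*+y_t\le dT$. Consider an original coordinate $i$. If $a_i^*\ge d_i/2$, the unused budget is at least $\bar n\underline d/4$. Otherwise it is at least $T\underline d/2-CT^{4/5}$. Both exceed $B$, so no action is blocked.

Put $\zeta_t=\nabla\Lambda(p_t)-g_t$. Before $\tau$, this vanishes for the informed version. For the learning version,
$$|\zeta_t|^2\le C\log T/(t+1).\tag{9.1}$$
This follows from Proposition 1 when $t\ge C\log T$, and from boundedness otherwise.

*Step 2: one step.* With $n-1$ requests remaining, the state $X_t-\nabla\Lambda(p_t)$ has plan $y_t$ and price $p_t$. The actual next state differs from it by $\zeta_t+\xi_{t+1}$. Hence $|p_{t+1}-p_t|\le C/n$, which completes part 1. By (3.4),
$$\begin{aligned}V_{n-1}(X_{t+1})-V_n(X_t)&\le-\Lambda^*(\nabla\Lambda(p_t))+p_t\cdot(\zeta_t+\xi_{t+1})+C/n\\&\le-|p_t|^2/8+p_t\cdot\xi_{t+1}+2|\zeta_t|^2+C/n.\end{aligned}\tag{9.2}$$
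Sum up to $t\wedge\tau$ and take expectations. By (9.1), both $\mathbb E[V_n(X_t)\mathbf 1_{t<\tau}]$ and $\mathbb E\sum_{j<\tau}|p_j|^2$ are at most $C\log^2T$. Part 3 follows from (3.4) and from Cauchy–Schwarz applied to the drift in
$$X_t=\sum_{j<t}(-\nabla\Lambda(p_j)+\zeta_j+\xi_{j+1}).\tag{9.3}$$

*Step 3: recentering.* At a time with plan $y_\circ$ and price $p_\circ$, put $g_\circ=\nabla\Lambda(p_\circ)$ and define
$$\begin{gathered}\Phi_\circ(v)=\Phi(y_\circ+v)-\Phi(y_\circ)-p_\circ\cdot v,\\\Lambda_\circ(\pi)=\Lambda(p_\circ+\pi)-\Lambda(p_\circ)-g_\circ\cdot\pi,\qquad Y_t=X_t-y_\circ-ng_\circ.\end{gathered}$$
Define $V_n^\circ$ from $(\Phi_\circ,\Lambda_\circ)$ as $V_n$ was defined from $(\Phi,\Lambda)$. The new state $Y$ starts at $0$, and its price at time $t$ is $p_t-p_\circ$. Substitution gives
$$\begin{gathered}\Lambda^*(g_\circ+g)=\Lambda^*(g_\circ)+p_\circ\cdot g+\Lambda_\circ^*(g),\\V_n(X_t)=V_n^\circ(Y_t)+\Phi(y_\circ)+n\Lambda^*(g_\circ)+p_\circ\cdot Y_t.\end{gathered}\tag{9.4}$$
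The bounds (3.4) and (9.2) hold for the recentered quantities, with the same proofs.

*Step 4: the stopping time.* Let $n_k=\lceil T/2^k\rceil$. Block $k$ runs from $n=n_k$ to $n=n_{k+1}$. Recenter at its start and stop at $\tau$. By (9.1), the terms $2|\zeta_t|^2+C/n$ sum over the block to at most $C(1+n_k\log^2T/T)\le Cn_k^{1/4}$.

For a small constant $\lambda>0$, Hoeffding's lemma gives $\mathbb E_te^{\lambda\pi\cdot\xi_{t+1}}\le e^{\lambda|\pi|^2/8}$. So by (9.2), the process $\exp\{\lambda V^\circ-\lambda\sum(2|\zeta|^2+C/n)\}$ is a supermartingale. Call the block *bad* if $|p_t-p_\circ|$ exceeds $n_k^{-1/4}/10$ within it. By (3.4), this forces $V^\circ\ge c\sqrt{n_k}$. By the maximal inequality, it has probability at most $Ce^{-c\sqrt{n_k}}$.

If blocks $0,\dots,k$ are not bad, then throughout block $k$,
$$|p_t|\le\sum_{j\le k}n_j^{-1/4}/10\le n^{-1/4}.$$
Hence the price criterion contributes at most $\sum_kCn_ke^{-c\sqrt{n_k}}\le C$ to $\mathbb E(T-\tau)$.

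Up to $\tau$, the drift in (9.3) is $O(T^{3/4})$. By Azuma's inequality, the criterion on $|X_t|$ is triggered with probability at most $C/T$. Lemma 3 gives the same bound for the sampling criterion. Thus $\mathbb E(T-\tau)\le C$.

Finally, $|X_T-y_\tau|\le C(T-\tau)$, and both points lie in the domain of $\Phi$. Therefore
$$\sum_{t\ge\tau}\ell_t+\Phi(X_T)\le V_{T-\tau}(X_\tau)+C(T-\tau).$$
Telescoping $V$ in (2.4) proves part 2. ∎

### 9.6 Proof of Proposition 2

Recenter at $t_0$ as in Section 9.5, and put $n_\circ=T-t_0$. Let $z$, $w_i$, $\mathcal B$ and the basis be those of Lemma 1 for
$$K=K^{(t_0)}=\{v:\Phi_\circ(v)\le1,\ |v|\le\sqrt{n_\circ}\}.$$
Since $0\in K$, we have $K\subseteq C\mathcal B$. Also $|z|\le\sqrt{n_\circ}$ and $w_i\le\sqrt{n_\circ}$. Put $U_t=Y_t-z$.

*Step 1: a tube.* Let $\gamma=\alpha/16$. A small constant $\varepsilon$ and a large constant $M$ are fixed in Step 5, independently of $\bar n$. Define
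$$s_i=\varepsilon^2w_i^2,\qquad I(n)=\{i:n>s_i\},\qquad\omega(n)=\min_{s\in\{1,s_1,\dots,s_m\}}\max\{n/s,\ s/n\}.$$
Then $1\le\omega(n)\le n$. Comparison with geometric series gives, uniformly in the $s_i$,
$$\sum_{n\ge1}\omega(n)^{-2\gamma}/n\le C,\qquad\sum_{k\ge0}\omega(2^k)^{-2\gamma}\le C.\tag{9.5}$$
The *tube* consists of the constraints
$$|U_{I(n)}|\le M\sqrt n\,\omega(n)^\gamma,\qquad|U_j|\le w_j/2\quad(j\notin I(n)).\tag{9.6}$$
They hold at $t_0$, where $I(n_\circ)$ contains every index and $U=-z$. Let $\sigma$ be the minimum of $\tau$ and the first time they fail.

For $t<\sigma$ write $I=I(n)$. At $t=\sigma$ keep the previous set, $I=I(n+1)$. Let $J$ be the complement of $I$, and write $\omega=\omega(n)$. The increments of $U$ are bounded, and $w_j\ge\sqrt{\bar n}$ for $j\in J$. So for all $t_0\le t\le\sigma$,
$$\begin{gathered}|U_I|\le C\sqrt n\,\omega^\gamma,\qquad w_i\le C\sqrt{n/\omega}\quad(i\in I),\\|U_j|\le\tfrac34w_j,\qquad w_j\ge c\sqrt{n\omega}\quad(j\in J).\end{gathered}\tag{9.7}$$

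*Step 2: the drift inside the tube.* Let $v$ and $\pi$ be the recentered plan and price, and put $\vartheta=\nabla\Lambda_\circ(\pi)$. Thus $Y=v+n\vartheta$ and $\pi\in\partial\Phi_\circ(v)$. Apply the subgradient inequality at the point $z+(w_i\operatorname{sign}\pi_i)_i$, which lies in $K$:
$$\Phi_\circ(v)+\sum_iw_i|\pi_i|+n\,\pi\cdot\vartheta\le1+\pi\cdot U.$$
We have $\pi\cdot\vartheta\ge|\pi|^2/2$ and $\pi\cdot U_I\le n|\pi|^2/4+|U_I|^2/n$. With (9.7), this yields
$$\Phi_\circ(v)+\tfrac14\sum_{j\in J}w_j|\pi_j|+\tfrac n4|\pi|^2\le1+|U_I|^2/n\le C\omega^{2\gamma}.\tag{9.8}$$

We claim that
$$h:=\vartheta-U_I/n\quad\text{satisfies}\quad|h|\le C\omega^{-\gamma}/\sqrt n.\tag{9.9}$$
Both $p_t$ and $p_\circ$ have norm at most $2n^{-1/4}$, and $n^{-\alpha/4}\le\omega^{-4\gamma}$. So (3.1) gives $|\vartheta-\pi|\le C\omega^{-4\gamma}|\pi|$. For $j\in J$, (9.7) and (9.8) then give
$$|h_j|=|\vartheta_j|\le C(\omega^{2\gamma-1/2}+\omega^{-3\gamma})/\sqrt n.$$
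For $i\in I$, we have $h_i=(z_i-v_i)/n$. Now $|v|\le|z|+|U|+n|\vartheta|\le C\sqrt{n_\circ}\,\omega^\gamma$, and $\Phi_\circ(v)\le C\omega^{2\gamma}$. By convexity, $v\in C\omega^{2\gamma}K$. Hence
$$|h_i|\le C\omega^{2\gamma}w_i/n\le C\omega^{2\gamma-1/2}/\sqrt n.$$
Since $3\gamma\le1/2$, this proves (9.9).

For $t<\sigma$, the hypothesis gives $|\zeta_t|\le2N^{-1/2}$ and $|q_t|\le2n^{-1/4}$. Put $\tilde h_t=h-\zeta_t$. Since $n\le N$, (9.5) and (9.9) give, on every path,
$$U_{t+1}=U_t-\tilde g_t+\xi_{t+1},\qquad\tilde g_t:=g_t-g_\circ=U_I/n+\tilde h_t,\tag{9.10}$$
$$|\tilde h_t|\le C/\sqrt n,\qquad\sum_{t_0\le t<\sigma}|\tilde h_t|^2\le C.\tag{9.11}$$

*Step 3: the cost up to $\sigma$.* By (3.2) and (9.4), $\Delta_t=\Lambda_\circ^*(\tilde g_t)+\mathbb E_tV_{n-1}^\circ(Y_{t+1})-V^\circ_n(Y_t)$. Therefore
$$\mathbb E_{t_0}\sum_{t_0\le t<\sigma}\Delta_t=\mathbb E_{t_0}\Big[\sum_{t_0\le t<\sigma}\Lambda_\circ^*(\tilde g_t)+V_{T-\sigma}^\circ(Y_\sigma)\Big].\tag{9.12}$$
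For $|g|\le C\omega^\gamma/\sqrt n$, (3.1) implies
$$\Lambda_\circ^*(g)\le\tfrac12(1+Cn^{-\alpha/4})|g|^2\le\tfrac12|g|^2+C\omega^{-2\gamma}/n.\tag{9.13}$$

Let $Q_t=|U_I|^2/(2n)$. The set $I$ can only shrink with time. Expanding the squares in (9.10), the cross terms between $U_I$ and $\tilde h_t$ cancel, and we obtain
$$\tfrac12|\tilde g_t|^2+\mathbb E_tQ_{t+1}\le Q_t+|\tilde h_t|^2+\sum_{i\in I}\frac{\Gamma(q_t)_{ii}}{2(n-1)}.$$
By Lemma 2, the last sum is at most $\sum_{i\in I}\Gamma_{ii}/(2n)+Cn^{-5/4}$.

Initially $Q_{t_0}\le1/2$. At time $\sigma$, the point $z+U_J$ lies in $K$. Using it as a plan, (9.13) gives
$$V^\circ_n(Y_\sigma)\le1+n\Lambda_\circ^*(U_I/n)\le Q_\sigma+C.$$
Summing, and using (9.5) and (9.11) for the error terms, we bound (9.12) by
$$\mathbb E_{t_0}\sum_i\Gamma_{ii}\log\frac{\sqrt{n_\circ}}{\max\{\sqrt{T-\sigma},\,w_i\}}+C.\tag{9.14}$$

*Step 4: the target set at $\sigma$.* Now $n=T-\sigma$. Let $\mathcal B'$ be the centered box with half-widths $\min\{w_i,\sqrt n\}/4$. For $b\in\mathcal B'$, put $u=nh+b$. Then $v+u=z+U_J+b$, which lies in $z+\mathcal B\subseteq K$.

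By (9.7)–(9.9), $|u|\le C\sqrt n$ and
$$|\pi\cdot u|\le n|\pi||h|+|\pi|\sum_{i\in I}w_i+\sqrt n\sum_{j\in J}|\pi_j|\le C.$$
Hence $\Phi_\circ(v+u)-\Phi_\circ(v)-\pi\cdot u\le C$. The left side is the convex function that defines $K^{(\sigma)}$, and it vanishes at $u=0$. So $K^{(\sigma)}\supseteq(nh+\mathcal B')/C$, and Lemma 1 gives
$$\Theta_\sigma\le\sum_i\Gamma_{ii}\log\frac{\sqrt n}{\min\{\sqrt n,\,w_i\}}+C.$$
Adding this to (9.14) gives $\sum_i\Gamma_{ii}\log(\sqrt{n_\circ}/w_i)+C\le\Theta_{t_0}+C$. This is the first assertion.

*Step 5: survival in the tube.* Define a conditional probability law $\mathbb Q$ by the density
$$\mathcal Z=\prod_{t_0\le t<\sigma}\big(1+\tilde h_t^\top\Gamma(q_t)^{-1}\xi_{t+1}\big).$$
For large $\bar n$, we have $\Gamma(q_t)\succeq\Gamma/2$, and each factor lies in $[1/2,3/2]$. Each factor has conditional mean $1$ and conditional second moment at most $1+C|\tilde h_t|^2$. The pathwise bound (9.11) therefore gives $\mathbb E_{t_0}\mathcal Z^2\le C$.

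Under $\mathbb Q$, the conditional mean of $\xi_{t+1}$ is $\tilde h_t$. So for $t<\sigma$,
$$U_{t+1}=U_t-(U_t)_{I(n)}/n+\xi'_{t+1},$$
where the $\xi'$ are bounded $\mathbb Q$-martingale differences. Continue this recursion after $\sigma$, down to $n=1$, with $\xi'=0$. If the continued process never leaves the tube, then $\sigma=\tau$. We bound the probability that it leaves.

Up to and including the time at which $i$ leaves $I(n)$, the ratio $U_i/n$ is a martingale. It starts at $-z_i/n_\circ$ and has variance at most $C/n$ when $n$ requests remain. Note that $n|z|/n_\circ\le\sqrt n$, and that $\omega$ changes by at most a factor $2$ on $[2^k,2^{k+1})$. By Doob's inequality, the first constraint in (9.6) fails on this range with probability at most $CM^{-2}\omega(2^k)^{-2\gamma}$. By (9.5), we can fix $M$ so that these probabilities sum to at most $1/4$.

A coordinate $j$ with $s_j\ge1$ leaves $I(n)$ at $n=\lfloor s_j\rfloor$. At that time,
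$$\mathbb E_{\mathbb Q}U_j^2\le(s_jz_j/n_\circ)^2+Cs_j\le C\varepsilon^2w_j^2.$$
Afterwards $U_j$ is a martingale, and its variance grows by at most $Cs_j$. So the second constraint in (9.6) fails with probability at most $C\varepsilon^2$, where $C$ does not depend on $\varepsilon$. Fix $\varepsilon$ so that the total over $j$ is at most $1/4$.

Thus $\mathbb Q(\sigma=\tau)\ge1/2$. By Cauchy–Schwarz,
$$\mathbb P_{t_0}(\sigma=\tau)\ge\mathbb Q(\sigma=\tau)^2/\mathbb E_{t_0}\mathcal Z^2\ge c.\qquad∎$$

### 9.7 Proof of Proposition 3

Use the basis and widths of $K_T$, and recall that $w_i\ge c$. For $x$ in the domain of $\Phi$, convexity gives $x\in(1+\Phi(x)+|x|/\sqrt T)K_T$. Also $K_T\subseteq C\mathcal B$. So for a small constant $c_0$, every vector $P$ with $|P_i|\le c_0/w_i$ satisfies $|P|\le\rho$ and
$$\Phi(x)\ge P\cdot x-1-|x|/\sqrt T\qquad\text{for all }x.\tag{9.15}$$

*Step 1: a martingale of prices.* Set $P_{t_0}=0$ and
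$$P_{t+1}=P_t+D_t\eta_{t+1}/n,\qquad\eta_{t+1}=c_{t+1}(\nu^*+P_t)-\mathbb E_tc_{t+1}(\nu^*+P_t).$$
Here $D_t$ is diagonal. Its $i$-th entry is $1$ if $n\ge C_0w_i^2$ and $|P_{t,i}|\le c_0/(2w_i)$, and is $0$ otherwise. For a large constant $C_0$, we always have $|P_{t,i}|\le c_0/w_i$.

The increments are $O(1/n)$, so $\mathbb E|P_t|^4\le C/n^2$ for $t<T$. In particular, $\mathbb P(|P_{t,i}|>c_0/(2w_i))\le Cw_i^2/n$. With Lemmas 1 and 2, this gives
$$\Omega:=\sum_{t=t_0}^{T-1}\frac{\mathbb E\operatorname{tr}(D_t\Gamma(P_t))}n\ge\sum_i\Gamma_{ii}\sum_{C_0w_i^2\le n\le T/2}\frac{1-Cw_i^2/n}n-C\ge2\mathcal C_T-C.\tag{9.16}$$
The increment made at time $t$ affects $n-1$ of the later vectors $P_{t+1},\dots,P_{T-1}$. By orthogonality of increments and (3.1),
$$\sum_{t=t_0}^{T-1}\mathbb E\Lambda(P_t)\le\tfrac12\sum_{t=t_0}^{T-1}\mathbb E|P_t|^2+C\le\tfrac12\Omega+C.\tag{9.17}$$

*Step 2: comparison with the algorithm.* The conditional suboptimality of $x_{t+1}$ at price $\nu^*+P_t$ is
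$$G_t=\ell_t+\Lambda(P_t)-P_t\cdot g_t\ge0.$$
By Lemma 2, $\mathbb E_t|b_{t+1}x_{t+1}-c_{t+1}(\nu^*+P_t)|\le C\sqrt{G_t}$. It follows that $|g_t|\le2|P_t|+C\sqrt{G_t}$, and that
$$\mathbb E_t[P_{t+1}\cdot X_{t+1}]-P_t\cdot X_t\ge-P_t\cdot g_t+\frac{\operatorname{tr}(D_t\Gamma(P_t))-C\sqrt{G_t}}n.$$
The bound on $g_t$ also gives
$$\mathbb E|X_T|\le\mathbb E|X_{t_0}|+C\sqrt T+C\sum_{t\ge t_0}\mathbb E\sqrt{G_t}.$$

Apply (9.15) to $(P_T,X_T)$ and use (9.17):
$$\mathbb E\Big[\sum_{t\ge t_0}\ell_t+\Phi(X_T)\Big]\ge\frac\Omega2-C-\frac{\mathbb E|X_{t_0}|}{\sqrt T}+\sum_{t\ge t_0}\mathbb E\Big[G_t-C\Big(\frac1n+\frac1{\sqrt T}\Big)\sqrt{G_t}\Big].$$
Each term of the last sum is at least $-C(n^{-2}+T^{-1})$. The claim follows from (9.16). ∎

### 9.8 Proof of Theorem 2

Let $N=\lfloor T/\log^2T\rfloor$. By Lemmas 4 and 5, it suffices to bound $\mathbb E\sum_{t<\tau}\Delta_t$.

*Step 1: the last $N$ requests.* For $T-N\le t<\tau$, Proposition 1 gives $|q_t-p_t|\le C\sqrt{\log T/T}\le N^{-1/2}$. So (5.1) applies. At $t=T-N$, convexity gives
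$$K^{(t)}\supseteq(K_T-y_t)/\lambda,\qquad\lambda=1+(|p_t|+N^{-1/2})(\sqrt T+|y_t|).$$
By Lemma 5(3) and (3.3), $\mathbb E[\lambda\mathbf 1_{t<\tau}]$ is bounded by a power of $\log T$. By Lemma 1 and Jensen's inequality, these requests contribute at most $\mathcal C_T+O(\log\log T)$.

*Step 2: the earlier requests.* Let $t<\min\{T-N,\tau\}$ and $u=\log(t+1)$. By (9.2), $\Delta_t\le C$. So bounded values of $t$, and failures of $\mathcal G_t(u)$, contribute $O(1)$ in total. All sums below are restricted to the remaining times and events.

By (3.2) and the first line of (9.2),
$$\begin{aligned}\Delta_t&\le\Lambda(p_t)-\Lambda(q_t)-\nabla\Lambda(q_t)\cdot(p_t-q_t)+C/n\\&\le\tfrac12|q_t-p_t|^2+C(|p_t|+|q_t|)^\alpha u/t+C/n.\end{aligned}$$
Here $|p_t|+|q_t|\le C(N^{-1/4}+\sqrt{u/t})$. So the middle terms sum to $O(1)$, and the last terms sum to $O(\log\log T)$.

Let $e_t=\mathsf p_n(X_t+nW_t)-p_t$. Proposition 1 gives $\sum_t|q_t-p_t-e_t|^2\le C$. Since $|e_t|\le2|W_t|$, the times $t\ge N$ contribute $O(\log\log T)$ to $\mathbb E\sum_t|e_t|^2$.

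For $t<N$, we use two identities that follow from (3.3):
$$\mathsf p_n(x)=\mathsf p_T\big(x+t\nabla\Lambda(\mathsf p_n(x))\big),\qquad p=\mathsf M\big(w+p-\nabla\Lambda(p)\big)\ \text{ for }p=\mathsf p_T(Tw).$$
With (3.1) and the Lipschitz bounds, they give
$$|e_t-\mathsf M(W_t)|\le C(|X_t|+t|W_t|)/T+C|W_t|^{1+\alpha}.$$
By Lemma 5(3), the expected squares of these errors sum to $O(1)$. By Minkowski's inequality, the earlier requests contribute at most
$$\tfrac12\sum_{t\le T}\mathbb E|\mathsf M(W_t)|^2+O(\sqrt{\log T}).$$

Finally, $\sqrt t\,W_t$ converges in law to $Z$ and has the same second moment. So it converges in the quadratic Wasserstein distance. Since $\mathsf M$ is $1$-Lipschitz,
$$t\,\mathbb E|\mathsf M(W_t)|^2-t\,\mathbb E|\mathsf M(Z/\sqrt t)|^2\to0.$$
The contribution is therefore at most $(\mathcal L+o(1))\log T$. The second inequality of the theorem follows from (2.5). ∎

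### 9.9 Proof of Theorem 3

*Step 1: the family.* Take a regular score $s$ close to $c_t(\nu^*)-a^*$ in $L^2$. Then $\Xi=\mathbb E[c_t(\nu^*)s^\top]$ and $\mathcal I=\mathbb E[ss^\top]$ are close to $\Gamma$. For $|\theta|\le\delta$, let $d\mathcal P_\theta=(1+\theta\cdot s)\,d\mathcal P$.

The function $F_\theta-F$ is $C|\theta|$-Lipschitz. As in Section 9.3, the optimal price is $\nu^*+p_\theta$ with $|p_\theta|\le C|\theta|$. For small $\delta$, the assumptions hold uniformly in $\theta$. Near $\nu^*$,
$$\nabla F_\theta(\nu)=\nabla F(\nu)-\Xi\theta+O(|\theta||\nu-\nu^*|).$$
The optimality condition gives $p_\theta=\mathsf M(\Xi\theta+O(|\theta|^{1+\alpha}))$. Hence
$$\chi(\theta):=\nabla\Lambda(p_\theta)=\mathsf J\Xi\theta+o(|\theta|).$$

*Step 2: decisions define an estimator.* Given the history at time $t$, let $g$ be $a^*$ minus the mean consumption of the algorithm on a fresh request drawn from $\mathcal P$. This function of the history does not involve $\theta$. Let $\hat g$ be its projection onto a centered ball of radius $C\delta$ containing every $\chi(\theta)$.

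Let $\ell_t^\theta$ be the step loss under $\mathcal P_\theta$. Its integrand is nonnegative, and $d\mathcal P_\theta/d\mathcal P\ge1-C\delta$. By the definition of $F(\nu^*+q)$, for every $|q|\le\rho$,
$$\ell_t^\theta\ge(1-C\delta)\big[\Lambda(p_\theta)-\Lambda(q)+g\cdot(q-p_\theta)\big].$$
Choose $q=p_\theta+\hat g-\chi(\theta)$. The projection satisfies $(g-\chi)\cdot(\hat g-\chi)\ge|\hat g-\chi|^2$. With (3.1), we obtain
$$\ell_t^\theta\ge\tfrac12(1-C\delta^\alpha)|\hat g-\chi(\theta)|^2.$$

*Step 3: the van Trees argument.* Give $\theta$ the prior density $\mu_\delta(\theta)=\delta^{-m}\mu(\theta/\delta)$, where $\mu$ is the square of a smooth function supported in the unit ball. Let
$$\mathsf S=\nabla_\theta\log\Big[\mu_\delta(\theta)\prod_{j\le t}(1+\theta\cdot s_j)\Big].$$
Integrating in $\theta$ gives $\mathbb E[\hat g\,\mathsf S^\top]=0$. The likelihood part of $\mathsf S$ is centered given $\theta$. Therefore
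$$\mathbb E[(\hat g-\chi)\mathsf S^\top]=-\int\chi\,\nabla\mu_\delta^\top\,d\theta=:\mathsf J_\delta,\qquad\mathbb E[\mathsf S\mathsf S^\top]=t\,\mathcal I_\delta+O_\delta(1),$$
where $\mathsf J_\delta\to\mathsf J\Xi$ and $\mathcal I_\delta\to\mathcal I$ as $\delta\to0$. Projecting $\hat g-\chi$ onto the span of the coordinates of $\mathsf S$ in $L^2$ gives
$$\mathbb E|\hat g-\chi|^2\ge\operatorname{tr}\big[\mathsf J_\delta(\mathbb E\mathsf S\mathsf S^\top)^{-1}\mathsf J_\delta^\top\big].$$

As $s\to c_t(\nu^*)-a^*$, we have $\operatorname{tr}(\mathsf J\Xi\mathcal I^{-1}\Xi^\top\mathsf J^\top)\to2\mathcal L$. Choose $s$ and then $\delta$ accordingly, and sum over $t<t_0=\lfloor T/2\rfloor$. For all large $T$ and every algorithm, some $\theta$ satisfies
$$L_\theta:=\mathbb E_\theta\sum_{t<t_0}\ell_t^\theta\ge(\mathcal L-\epsilon/2)\log T.$$

*Step 4: the two costs add.* Work under this $\mathcal P_\theta$, with its own state $X_t$ and drift $g_t$. Lemma 2 gives $|g_t|\le C(\ell_t^\theta)^{1/2}$, so $\mathbb E_\theta|X_{t_0}|\le C\sqrt T(1+\sqrt{L_\theta})$. By (2.4), Proposition 3 and Lemma 4,
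$$\operatorname{Regret}(A\mid\mathcal P_\theta)\ge\mathcal C_T(\mathcal P_\theta)+L_\theta-C\sqrt{L_\theta}-C\ge\mathcal C_T(\mathcal P_\theta)+(\mathcal L-\epsilon)\log T$$
for all large $T$. ∎
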